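\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\G}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\QS}{\mathcal{Q}}
\newcommand{\NE}{\mathcal{NE}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of the Sample Complexity Bounds\\ for Learning Graphical Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Honorio's guarantee that maximum likelihood estimation finds all the pure-strategy Nash equilibria (PSNE) of a polymatrix graphical game from noisy joint actions.
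The proof compares the frequencies of two joint actions and changes measure once.
It uses neither VC dimension nor a generalization bound.
For $n$ players, at most $k$ parents per player and accuracy parameter $\eps$, it shows that $\O((k^2+n)/\eps^2)$ samples suffice, which improves the original bounds for both sparse and dense graphs.
The original statement needs one correction: with $N\geq 2^n$ joint actions, we require the signal level to exceed that of pure noise by $N^{-3/2}$.
We show that the statement is false without such a condition, and that the exponent $3/2$ is the best possible.
We also recover the original lower bound by a short coupling argument.
\end{abstract}

\section{Introduction}

A graphical game~\cite{Kearns01} describes a population in which the payoff of each agent depends on the choices of a few others.
Its Nash equilibria~\cite{Nash51} are the outcomes that can be expected to persist, so a record of past outcomes carries information about the game.

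\paragraph{Learning Graphical Games.}
Applications such as finding influential legislators~\cite{Irfan14} start from a game that has to be estimated from data.
Honorio and Ortiz~\cite{Honorio15} introduced a generative model and maximum likelihood estimation (MLE) for this purpose, in the case of binary actions.
Honorio~\cite{Honorio16} treated polymatrix games with general finite action sets.
His main result, Theorem~3 in~\cite{Honorio16}, states that with probability at least $1-\delta$, every pure-strategy Nash equilibrium (PSNE) of the true game is a PSNE of the estimated game, once the number of samples is of order
\begin{align}\label{eq:original}
\eps^{-2}\big(kn\log^2 n+\log\tfrac1\delta\big)\ \text{ for } k\in\O(1),
\qquad
\eps^{-2}\big(n^2\log n+\log\tfrac1\delta\big)\ \text{ for } k\in\O(n).
\end{align}
Here $\eps$ is any number below the threshold $\beta$ in eq.~\eqref{eq:beta}.
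Theorem~4 in~\cite{Honorio16} gives lower bounds of order $kn\log^2n$ and $n^2\log n$.

\paragraph{Contributions.}
Our proof rests on one observation.
A model that leaves out a true equilibrium $\x$ makes $\x$ a \emph{least likely} joint action, whereas in typical data $\x$ is clearly more frequent than a fixed non-equilibrium.
Typical data are therefore very unlikely under that model, so MLE seldom selects it.

Theorem~\ref{thm:main} turns this into a sample bound for \emph{every} true game and \emph{every} signal level.
Theorem~\ref{thm:beta} deduces the guarantee of~\cite{Honorio16}, for the same estimator and the same $\beta$, with a smaller bound than~\eqref{eq:original}.
It excludes an interval of signal levels of length $N^{-3/2}$, where $N$ is the number of joint actions.
Some exclusion is unavoidable: by Theorem~\ref{thm:weak}, the statement as printed in~\cite{Honorio16} is false inside this interval, for any estimator.
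Theorem~\ref{thm:lower} gives the lower bounds.

\paragraph{Discussion.}
The only earlier proof that we know is the one in~\cite{Honorio16}.
It combines two VC dimension theorems, a lemma from~\cite{Honorio15}, uniform convergence of the log-likelihood, and a comparison of Kullback--Leibler divergences.
Our proofs use none of these and are self-contained.
Ghoshal and Honorio~\cite{Ghoshal16,Ghoshal17,Ghoshal18} obtain exact recovery from $\mathrm{poly}(k)\log n$ samples in polynomial time.
Their results concern a different estimator, regularized logistic regression, and assume a payoff gap at the equilibria.

Our tools are classical.
Bounding a likelihood ratio on the acceptance region of a test is the device behind Schwartz's consistency theorem~\cite{Schwartz65}.
The tail bounds follow Chernoff's method~\cite{Chernoff52}, and sign patterns are counted by Schl\"afli's recursion (see~\cite{Cover65}).
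The union bound over PSNE sets, and the closed form of the estimated signal level, go back to~\cite{Honorio15}.

\section{Graphical Games}

There are $n\geq2$ players, and player $i$ chooses an action from a set $A_i$ with $2\leq|A_i|\leq\alpha$.
Write $\A=A_1\times\dots\times A_n$ and $N=|\A|$, so that $2^n\leq N\leq\alpha^n$.
In a \emph{polymatrix graphical game} $\G$~\cite{Janovskaja68,Kearns01}, player $i$ has a set $\mathcal{N}(i)$ of parents among the other players, and receives
\[
u_i(\x)=u_{ii}(x_i)+\sum_{j\in\mathcal{N}(i)}u_{ij}(x_i,x_j),
\]
where $u_{ii}$ and $u_{ij}$ are arbitrary real tables.
The PSNE set is
\[
\NE(\G)=\{\x\in\A \mid u_i(\x)\geq u_i(x_i',\x_{-i})\text{ for all $i$ and all }x_i'\in A_i\}.
\]

\paragraph{Equivalence Classes.}
The data will depend on a game only through its PSNE set, so this set is the object to be learned.

\paragraph{Main Assumptions.}
As in~\cite{Honorio16}, the learner sees independent joint actions and nothing else.
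Implicit constants depend only on $\alpha$.
Logarithms are natural unless a base is shown.

\section{Learning Graphical Games}

Fix $1\leq k\leq n-1$.
Let $\HS$ consist of the games above with at most $k$ parents per player and with $\emptyset\neq\NE(\G)\neq\A$.
A game $\G\in\HS$ and a \emph{signal level} $q\in\QS_\G=\big(\frac{|\NE(\G)|}{N},1-\frac1{2N}\big]$ define the probability mass function (PMF)
\[
p_{\G,q}(\x)=
\begin{cases}
q/|\NE(\G)| & \text{if }\x\in\NE(\G),\\
(1-q)/(N-|\NE(\G)|) & \text{otherwise.}
\end{cases}
\]
For a PMF $p$, let $\P_p$ be the law of a sequence $S$ of $m$ independent draws from $p$, and let $p(S)$ be the probability of that sequence.
An MLE is any pair $(\Gh,\widehat q)$ that maximizes $p_{\G,q}(S)$.
So that a maximizer always exists, we let the estimator also use the left endpoint of $\QS_\G$.\footnote{By continuity, a maximizer in the sense of~\cite{Honorio16} is still a maximizer. The added endpoint gives the uniform PMF. It can be selected only if all joint actions are equally frequent in $S$, since otherwise a game whose only PSNE is a most frequent joint action does better.}
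Since $q\geq|\NE(\G)|/N$,
\begin{align}\label{eq:min}
p_{\G,q}\text{ attains its minimum at every }\x\notin\NE(\G).
\end{align}

The data are drawn from $p^*=p_{\G^*,q^*}$, where $\G^*\in\HS$ and $q^*\in\QS_{\G^*}$.
We write
\[
\NE^*=\NE(\G^*),\qquad r=|\NE^*|,\qquad s=N-r,\qquad a=\frac{q^*}{r},\qquad b=\frac{1-q^*}{s}.
\]
Thus each equilibrium has probability $a>1/N$, and each other joint action has probability $b<1/N$.
Define the \emph{gap} $g$ and the \emph{margin} $\gamma$ by
\[
g=a-b,\qquad h=\frac{\log(1+Ng)}{\log(1+N)},\qquad \gamma=gh.
\]
Concavity of the logarithm gives $h\geq g$.
Also $h\leq\min(1,Ng)$, because $g\leq1$ and $N\geq4$.
Together with $a\leq g+1/N$, these give
\begin{align}\label{eq:margin}
g^2\leq\gamma\leq g\qquad\text{and}\qquad ah\leq 2g.
\end{align}

\section{Sufficient Samples for PSNE Recovery}

In this section we count the competing models, bound the chance that each one produces typical data, and add up.

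\paragraph{Number of PSNE Sets.}
A crude count is enough. Put
\[
K=k\log_2n+\alpha^2(k+1)(k+2)\log_2\alpha\ \in\ \O(k^2+k\log n).
\]

\begin{lemma}[Number of PSNE sets]\label{lem:count}
The games in $\HS$ have at most $N^K$ distinct PSNE sets.
\end{lemma}

\begin{proof}
Any $M$ linear forms on $\mathbb{R}^D$ divide it into convex cells, according to which forms are nonnegative.
There are at most $(M+1)^D$ cells.
This is clear if $M=0$ or $D=0$.
Otherwise, the last form can split a cell of the others only if the form is nonzero and the cell meets its kernel, which has dimension $D-1$.
By induction there are at most $M^D+M^{D-1}\leq(M+1)^D$ cells.

Fix a player $i$, and choose $k$ other players that include its parents, in one of at most $n^k$ ways.
The tables of player $i$ then have at most $(k+1)\alpha^2$ entries.
The differences $u_i(\x)-u_i(x_i',\x_{-i})$ with $x_i'\neq x_i$ are fewer than $\alpha^{k+2}$ linear forms in these entries.
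The cell that contains the entries determines the set of $\x$ at which $i$ plays a best response.
So there are at most $n^k\alpha^{(k+2)(k+1)\alpha^2}=2^K$ possibilities for that set.
Intersecting over the players leaves at most $2^{nK}\leq N^K$ PSNE sets.
\end{proof}

\paragraph{Comparing Two Frequencies.}
Next comes the test.
Its second bound has base $N$, which will cancel the base $N$ in Lemma~\ref{lem:count}.

\begin{lemma}[Two-point test]\label{lem:test}
Fix $\y\notin\NE^*$.
For $\x\in\NE^*$, let $Z_\x$ be the number of occurrences of $\x$ in $S$ minus the number of occurrences of $\y$. Then
\begin{enumerate}
\item[(i)] $\P_{p^*}[Z_\x<mg/2]\leq e^{-m\gamma/64}$;
\item[(ii)] $\P_p[Z_\x\geq mg/2]\leq N^{-m\gamma/16}$ for every PMF $p$ that attains its minimum at $\x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under any PMF $p$, the mean of $e^{\lambda Z_\x}$ is $(1+\psi)^m\leq e^{m\psi}$, where
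\[
\psi=p(\x)(e^\lambda-1)+p(\y)(e^{-\lambda}-1).
\]
By Markov's inequality, each probability is at most $e^{m(\psi-\lambda g/2)}$, for any $\lambda<0$ in (i) and any $\lambda>0$ in (ii).

For (i), take $\lambda=-h/16$.
Since $e^t-1\leq t+t^2$ for $|t|\leq1$, we have $\psi\leq g\lambda+2a\lambda^2$.
By eq.~\eqref{eq:margin},
\[
\psi-\frac{\lambda g}{2}\leq-\frac{gh}{32}+\frac{ah^2}{128}\leq-\frac{\gamma}{64}.
\]

For (ii), take $\lambda=\log(1+Ng/4)$, so that $\lambda\geq\frac14\log(1+Ng)\geq\frac h4\log N$.
Since $p(\x)\leq p(\y)$ and $p(\x)\leq1/N$,
\[
\psi\leq p(\x)(e^\lambda-1)(1-e^{-\lambda})\leq\frac1N\cdot\frac{Ng}{4}\cdot\lambda .
\]
Hence $\psi-\lambda g/2\leq-\lambda g/4\leq-\frac{\gamma}{16}\log N$.
\end{proof}

\paragraph{Sufficient Samples for PSNE Recovery.}
A change of measure now gives the result.

\begin{theorem}[Sufficient samples at every signal level]\label{thm:main}
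Let $\G^*\in\HS$, $q^*\in\QS_{\G^*}$ and $\delta\in(0,1)$. If
\[
m\geq\frac{64}{\gamma}\Big(K+\log\frac{65}{\gamma\delta}\Big),
\]
then with probability at least $1-\delta$, every MLE satisfies $\NE(\G^*)\subseteq\NE(\Gh)$.
\end{theorem}

\begin{proof}
If $j$ samples lie in $\NE(\G)$, the likelihood of $(\G,q)$ is proportional to $q^j(1-q)^{m-j}$, so the best $q$ is the allowed value nearest to $j/m$.
By Lemma~\ref{lem:count}, the pair $(\NE(\Gh),\widehat q)$ therefore belongs to a list of at most $(m+1)N^K$ \emph{candidates} that does not depend on $S$.

Let $T$ be the event that $Z_\x\geq mg/2$ for all $\x\in\NE^*$.
By Lemma~\ref{lem:test}(i), it fails with probability at most $re^{-m\gamma/64}$.
Consider a candidate whose PSNE set omits some $\x\in\NE^*$, and let $p$ be its PMF.
It can be selected only if $p(S)\geq p^*(S)$.
By eq.~\eqref{eq:min} and Lemma~\ref{lem:test}(ii),
\[
\P_{p^*}\big[T\text{ and }p(S)\geq p^*(S)\big]
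\ \leq\ \sum_{S\in T}p(S)
\ \leq\ \P_p[Z_\x\geq mg/2]
\ \leq\ N^{-m\gamma/16}.
\]
Put $w=m\gamma/64$.
Then $w\geq K$, $r\leq1/a\leq1/\gamma$ and $m+1\leq\frac{64}{\gamma}(w+1)\leq\frac{64}{\gamma}e^w$.
By the union bound, the probability of failure is at most
\[
re^{-w}+(m+1)N^{K-4w}\ \leq\ \frac1\gamma e^{-w}+\frac{64}{\gamma}e^{w}e^{-3w}\ \leq\ \frac{65}{\gamma}e^{-w}\ \leq\ \delta. \qedhere
\]
\end{proof}

\paragraph{The Original Parametrization.}
It remains to compare $\gamma$ with the threshold of~\cite{Honorio16}.
For $r\geq2$, and with $c=\log(2N^2)$, that threshold is
\begin{align}\label{eq:beta}
\beta(r,q)=\frac1c\Big(q\log\frac qr+(1-q)\log\frac{1-q}{N-r}-\frac{r-1}{r}\,q\log\frac{q}{r-1}-\Big(\frac qr+1-q\Big)\log\frac{1-q}{N-r+1}\Big).
\end{align}

\begin{theorem}[Sufficient samples in terms of $\beta$]\label{thm:beta}
In the setting of Theorem~\ref{thm:main}, suppose that $r\geq2$, $0<\eps<\beta(r,q^*)$ and $q^*\geq r/N+N^{-3/2}$.
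Then $\P_{p^*}[\NE(\G^*)\subseteq\NE(\Gh)]\geq1-\delta$ whenever
\[
m\geq\frac{256}{\eps^2}\Big(K+6\log N+\log\frac{65}{\delta}\Big).
\]
The right-hand side is $\O\big(\eps^{-2}(k^2+n+\log\frac1\delta)\big)$, so both sample sizes in~\eqref{eq:original} suffice.
\end{theorem}

\begin{proof}
Write $\beta=\beta(r,q^*)$. Substituting $q^*=ra$ and $1-q^*=sb$ gives
\begin{align}\label{eq:betaab}
c\beta=a\log\frac ab-(r-1)a\log\frac r{r-1}+(a+sb)\log\frac{s+1}{s}.
\end{align}
We use $b\log\frac ab\leq g$, $\log\frac r{r-1}\geq\frac1r$ and $\log\frac{s+1}s\leq\frac1s$, and then $aN=1+sg$, to obtain
\[
c\beta\ \leq\ g\log\frac ab+\frac ar+\frac as\ =\ g\Big(\log\frac ab+\frac1r\Big)+\frac1{rs}.
\]
Here $a\leq\frac12$, $b\geq\frac1{2N^2}$ and $\frac1r\leq\log2$. Therefore
\begin{align}\label{eq:betag}
\beta\leq g+\frac1{crs}.
\end{align}
The first term is at most $\sqrt\gamma$ by eq.~\eqref{eq:margin}.
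For the second, let $v=\sqrt N/(rs)$, which is at most $1$ since $rs\geq N-1$.
The assumption on $q^*$ says that $g=(q^*N-r)/(rs)\geq v/N$. Hence
\[
\gamma\ \geq\ \frac vN\cdot\frac{\log(1+v)}{c}\ \geq\ \frac{v^2}{2cN}\ \geq\ \frac1{(crs)^2}.
\]
Thus $\eps<\beta\leq2\sqrt\gamma$, and also $1/\gamma\leq N^6$ because $c\leq N$.
Theorem~\ref{thm:main} now applies.
\end{proof}

If $q^*<r/N+N^{-3/2}$, then eq.~\eqref{eq:betag} gives $\beta<1/(N-1)$.
So the added condition on $q^*$ holds automatically whenever $\eps\geq1/(N-1)$.

\paragraph{Remark (exact recovery).}
If $K$ is replaced by $K\log N$ in Theorem~\ref{thm:main}, the conclusion improves to $\NE(\Gh)=\NE(\G^*)$.
Indeed, let $p$ be the PMF of a candidate whose PSNE set differs from $\NE^*$.
That set omits an equilibrium or includes a non-equilibrium, so $p(\x)\leq p(\y)$ for some $\x\in\NE^*$ and $\y\notin\NE^*$.
These two points and eq.~\eqref{eq:margin} give
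\[
\sum_{\A}\big(\sqrt{p^*}-\sqrt p\,\big)^2\geq\tfrac12\big(\sqrt a-\sqrt b\,\big)^2\geq\frac{g^2}{8a}\geq\frac\gamma{16}.
\]
Hence $\P_{p^*}[p(S)\geq p^*(S)]\leq\big(\sum_\A\sqrt{pp^*}\big)^m\leq e^{-m\gamma/32}$, which is the usual Bhattacharyya bound.
The sum over all candidates is at most $\frac{64}\gamma N^Ke^{-m\gamma/64}\leq\delta$.
Under the assumptions of Theorem~\ref{thm:beta}, exact recovery thus takes $\O\big(\eps^{-2}(nk^2+nk\log n+\log\frac1\delta)\big)$ samples.
The corresponding remark in~\cite{Honorio16} has $kn^3\log^2n$ for sparse graphs and $n^4\log n$ for dense graphs.

\paragraph{Remark (dense graphs).}
For dense graphs Lemma~\ref{lem:count} gives $2^{\O(n^3)}$ sets, while Lemma~1 in~\cite{Honorio16} states $e^{\O(n^2\log n)}$.
The smaller count is incorrect.
With binary actions, let $n/2$ players be indifferent, and let each other player strictly prefer the value of some linear threshold function of their actions.
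The PSNE set determines these $n/2$ functions, and there are $2^{\Omega(n^2)}$ choices for each~\cite{Irmatov93}.
This gives $2^{\Omega(n^3)}$ PSNE sets.
Our sample bound is nevertheless quadratic in $n$, because of the base $N$ in Lemma~\ref{lem:test}(ii).

\section{Necessary Samples for PSNE Recovery}

In this section, a learner is any rule, possibly randomized, that maps $S$ to a game $\Gh\in\HS$.
We first prove Theorem~4 in~\cite{Honorio16}.
As in that paper, the hard instances have a single PSNE and signal level $2/N$.
In place of Fano's inequality, we write the data distribution as a mixture with the uniform distribution on $\A$, a decomposition also used in~\cite{Ghoshal16}.

\begin{theorem}[Necessary samples for PSNE recovery]\label{thm:lower}
There is a finite subset of $\HS$ with the following property.
If $\G^*$ is drawn uniformly from it, $q^*=2/N$ is known, and $m\leq(N-3)/2$, then every learner has $\P[\NE(\Gh)\neq\NE(\G^*)]\geq1/2$.
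\end{theorem}

\begin{proof}
Draw $\z$ uniformly from $\A$, and let $\G^*$ be the game without edges in which $u_i(\x)=1[x_i=z_i]$.
Its only PSNE is $\z$.
A sample from $p^*$ can be produced by tossing a coin: with probability $1/(N-1)$ output $\z$, and otherwise output an independent uniform element of $\A$.
Given that none of the $m$ coins selects the first option, $S$ is independent of $\z$, and the learner is correct with probability at most $1/N$.
So it is correct with probability at most $m/(N-1)+1/N\leq1/2$.
\end{proof}

Since $N\geq2^n$, this contains the bounds $\Omega(kn\log^2n)$ and $\Omega(n^2\log n)$.
An exponential bound is already implicit in the exact divergence computed in~\cite{Honorio16}.

\paragraph{Very Weak Signals.}
Finally, we show that the condition on $q^*$ in Theorem~\ref{thm:beta} is needed.

\begin{theorem}[The exponent $3/2$ is sharp]\label{thm:weak}
Let the actions be binary, $n\geq3$, and $q^*=2/N+\eta$ with $0<\eta\leq1/4$.
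Then $\beta(2,q^*)>1/(4cN)$.
However, for every learner and every $m\leq1/(N\eta^2)$, there is a game $\G^*\in\HS$ with two PSNE for which $\P_{p^*}[\NE(\G^*)\not\subseteq\NE(\Gh)]>N^{-2}$.
\end{theorem}

\begin{proof}
For $r=2$, eq.~\eqref{eq:betaab} gives $c\beta\geq(a-b)-a\log2+b=a(1-\log2)>1/(4N)$.

Consider the games without edges in which player $1$ is indifferent and every other player has a strictly preferred action.
Their PSNE sets partition $\A$ into $N/2$ pairs.
Since $\NE(\Gh)\neq\A$, at least one pair is not contained in $\NE(\Gh)$.
Hence, for one of these games $\G^*$, the event $B=\{\NE(\G^*)\not\subseteq\NE(\Gh)\}$ has probability at least $2/N$ under uniform data.
By the Cauchy--Schwarz inequality,
\[
\frac4{N^2}\ \leq\ \P_{p^*}[B]\,\Big(\sum_{\x\in\A}\frac{N^{-2}}{p^*(\x)}\Big)^m
=\P_{p^*}[B]\,\Big(1+\frac{\eta^2}{q^*(1-q^*)}\Big)^m
\leq\ \P_{p^*}[B]\,e^{mN\eta^2}\ \leq\ e\,\P_{p^*}[B]. \qedhere
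\]
\end{proof}

With $\eps=1/(4cN)$ and $\delta=N^{-2}$, the sample sizes in~\eqref{eq:original} are $\O(N^2n^4\log n)$, whatever the value of $\eta$.
For $\eta=N^{-\theta}$ with a fixed $\theta>3/2$, more than $N^{2\theta-1}$ samples are necessary, which is exponentially larger.
Thus Theorem~3 in~\cite{Honorio16} fails for these signal levels.
The gap in its proof is the choice of a single worst competitor, obtained by deleting one equilibrium while keeping $q=q^*$.
A competitor that also changes $q$ can be much closer to $p^*$.

\section{Concluding Remarks}

The proof of Theorem~\ref{thm:main} uses the polymatrix structure only through Lemma~\ref{lem:count}, so it applies to any class of games with at most $N^K$ PSNE sets.
For fixed $r$, $q^*$ and $\delta$ and large $n$, it shows that MLE finds all the true equilibria from $\O(k^2+k\log n)$ samples.
This does not conflict with Theorem~\ref{thm:lower}, where the signal level is exponentially small.
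We do not know whether the term $k^2$ is necessary for MLE.

\end{document}
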